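# A Degree Threshold for Root-N Estimation of Semilinear Index Models with Functionally Dependent Regressors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The modified average derivatives estimator needs a special regressor that is absent from the linear part of a semilinear index model. We let the linear part be a polynomial of degree $q$ in that regressor. We assume that the regressor has a wide range, that the link is smooth with a weighted average derivative of order $q+1$ bounded away from zero, and that every parameter value is identified. For $q\le1$ the minimax rate is always $N^{-1/2}$. For $q=2$ it can be exactly $N^{-1/(2\cdot3^n)}$, where $n$ is the number of free index coefficients, and this is the worst case up to the base of the exponential. For $q=1$ we give a family of well identified models that no polynomial time algorithm can estimate unless NP = RP.

## 1. INTRODUCTION

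Ai (2001) adapted the average derivatives method of Powell et al. (1989) and Härdle and Stoker (1989) to the model

$$E\{y|w\}=m_{\theta,F}(w)=z(w)'\alpha+F(s+u(v)'\beta),\qquad\theta=(\alpha,\beta).\tag{1.1}$$

Here $w=(s,v)$ is a vector of $k$ deep regressors, $s$ is a scalar, $z$ and $u$ are known functions, and the link $F$ is unknown. The form covers selection, censored regression and disequilibrium models, and it allows squares and interactions among the regressors. Differentiating $m=m_{\theta,F}$ and eliminating $F'$ gives

$$\nabla_v(m-z'\alpha)=\partial_s(m-z'\alpha)\,\nabla_v(u'\beta).\tag{1.2}$$

Ai assumed that $z$ does not depend on $s$. Equation (1.2) is then linear in $\theta$, and no numerical search is needed.

His assumption was motivated by the exclusion restriction of Ichimura and Lee (1991), which keeps one index regressor out of $z$. With functionally dependent regressors the two conditions differ, since $s$ may be left out of $z$ while $sv$ or $s^2v$ is included. The purpose of this paper is to find how much of that difference can be given up. We let $z$ be a polynomial of degree at most $q$ in $s$. Under Assumptions 0–3 below (wide range of $s$, a smooth nondegenerate link, and identification everywhere), we obtain the following results.

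* For $q\le1$, identification implies uniform $\sqrt N$ consistency. No rank condition is needed.
* For $q=1$, computational simplicity is already lost: estimation is NP-hard under randomized reductions.
* For $q=2$, the rate is lost as well. With $n=\dim\beta$, accuracy $\epsilon$ can require of order $\epsilon^{-2\cdot3^n}$ observations.

Both lower bounds hold with two deep regressors and with the Ichimura–Lee restriction in force.

Existing $\sqrt N$ theory for partially linear single index models, such as Carroll et al. (1997) and Wang et al. (2010), assumes a nonsingular information matrix. Xia et al. (1999) and Lin and Kulasekera (2007) let the same regressors enter both parts linearly. Kim and Lee (2025) dispense with exclusion in selection models, where the argument of the link is identified from a separate equation.

Slow rates under singular information are familiar from Sargan (1983), Lee and Chesher (1986) and Rotnitzky et al. (2000). Donoho and Liu (1991) tie minimax rates to a modulus of continuity, and Yang and Wu (2026) tie them to the order of an inverse inequality. Our main step is to reduce the problem with an unknown link to a finite dimensional modulus, with no loss in rate.

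On the computational side, Damian et al. (2024) prove lower bounds for single index models with many independent regressors and restricted classes of algorithms. Fickus et al. (2014) prove NP-hardness for exact phase retrieval. Our bound concerns noisy data and all polynomial time algorithms, in models where polynomially many observations determine every parameter value.

## 2. ESTIMATOR

We first describe the regressors. Throughout, $d=q+1$.

ASSUMPTION 0. (i) $w$ takes values in $W=[-1,1]\times V$, where $V=[-1,1]^{k-1}$ and $k\ge2$; (ii) $z(w)=\sum_{j=0}^qs^jz_j(v)$, the vectors $z_j$ and $u=(u_1,\dots,u_n)'$ are infinitely differentiable, and $1,u_1,\dots,u_n$ are linearly independent; and (iii) $\theta$ lies in a compact box $\Theta=\Theta_\alpha\times\Theta_\beta$ with nonempty interior, and $|u(v)'\beta|<1/8$ on $V\times\Theta_\beta$.

Part (iii) says that $s$ has a wide range relative to the rest of the index.

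Fix $L>1$, an integer $r\ge\max(k,d+1)$, and a probability density $\rho\in C_c^\infty(-1/2,1/2)$. Write $\mu_j(F)=\int F^{(j)}\rho$ for the average derivatives of the link. Let $\mathcal F$ be the set of $F\in C^r[-2,2]$ such that

$$|\mu_j(F)|\le L\ \ (0\le j\le d),\qquad|\mu_d(F)|\ge1/L,\qquad\sup|F^{(j)}|\le L\ \ (d<j\le r).$$

This set is bounded in $C^r$. Let $\mathcal P$ be the set of polynomials of degree $d$ in $\mathcal F$. Let $TF$ be the polynomial of degree at most $d$ with $\mu_j(TF)=\mu_j(F)$ for all $j\le d$. Then $T$ maps $\mathcal F$ onto $\mathcal P$.

Ai fits (1.2) to kernel derivatives on a fixed set $W_1$, selected by an indicator function. We cannot build on that estimator, even for $q=0$. The indicator leaves a boundary term that is missing from his Theorem 1.

**Proposition 1.** *Let $y=\alpha v+F(s)+e$, with $F$ smooth, $w$ uniform on $[-1,1]^2$, and $e$ standard normal and independent of $w$. Take $W_1=[-1/2,1/2]^2$, and take a smooth kernel and a bandwidth that satisfy Ai's Assumptions 7 and 8. Then his Assumptions 0–8 hold, but his estimator $\tilde\alpha$ satisfies $\sqrt N|\tilde\alpha-\alpha|\to\infty$ in probability.*

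The usual remedy is a weight that vanishes on the boundary (Newey and Stoker, 1993). In the same spirit, we compare regression functions only through smooth averages. Let $\|\cdot\|$ be the $L^2$ norm for the uniform distribution on $W$, and define

$$\|g\|_-^2=\sum_{l\in\mathbb Z^k}(1+|l|^2)^{-k}\Big|\int_Wg(w)e^{-i\pi l'w}\,dw\Big|^2 .$$

To estimate $m$, divide $W$ into $J^k$ equal cubes, with $J=\lceil N^{1/(2r)}\rceil$. On each cube let $p(w)$ be a basis of the polynomials of degree less than $r$, orthonormal for the uniform distribution on that cube. Put $\hat\Gamma=(J^k/N)\sum p(w_i)p(w_i)'$, summing over the observations in the cube. If every $\hat\Gamma$ has its eigenvalues in $[1/(2L),2L]$, let $\hat m$ be the least squares fit of $y$ on $p$, cube by cube. Otherwise let $\hat m=0$.

The proposed estimator $(\hat\theta,\hat F)$ minimizes

$$\|\hat m-m_{\theta,F}\|_-\quad\text{over }\Theta\times\mathcal F,$$

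up to an error $N^{-1/2}$. Taking the first such point in a countable dense set makes it measurable.

## 3. ASYMPTOTIC RESULTS

The analysis rests on two inequalities, proved in the Appendix. With $C$ a generic constant,

$$E\|\hat m-m\|_-^2\le C(1+\|m\|_{C^r}^2)/N,\tag{3.1}$$

$$\|m_{\theta,TF}-m_{\theta^*,TG}\|\le C\|m_{\theta,F}-m_{\theta^*,G}\|_-\qquad(\theta,\theta^*\in\Theta;\ F,G\in\mathcal F).\tag{3.2}$$

The second says that polynomial links are least favorable. We therefore define

$$\omega(\epsilon)=\max\{|\theta-\theta^*|:\ \theta,\theta^*\in\Theta,\ F,G\in\mathcal P,\ \|m_{\theta,F}-m_{\theta^*,G}\|\le\epsilon\}.$$

By (3.2) and the triangle inequality,

$$|\hat\theta-\theta|\le\omega\big(C\|\hat m-m\|_-+CN^{-1/2}\big).\tag{3.3}$$

We use the following conditions.

ASSUMPTION 1. Equation (1.1) holds with $\theta\in\Theta$ and $F\in\mathcal F$.

ASSUMPTION 2. (i) The observations $(w_i,y_i)$, $i=1,\dots,N$, are i.i.d.; (ii) the density of $w$ relative to the uniform distribution on $W$ lies in $[1/L,L]$; and (iii) $\operatorname{Var}(y|w)\le L$.

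ASSUMPTION 3. There is an open set $U\supset\Theta_\beta$ such that $m_{\theta,F}=m_{\theta^*,G}$ implies $\theta=\theta^*$ whenever $\beta,\beta^*\in U$, the vectors $\alpha,\alpha^*$ are arbitrary, and $F,G$ are polynomials of degree exactly $d$.

Assumption 3 asks for identification only among polynomial links. By (3.2), identification on all of $\Theta\times\mathcal F$ follows.

Let $\mathcal R_N=\inf_{\tilde\theta}\sup E|\tilde\theta-\theta|$. The infimum is over all estimators, and the supremum is over all distributions allowed by Assumptions 1 and 2.

**Theorem 1.** *Under Assumptions 0–3 there is a rational $\gamma\in(0,1]$, not depending on $r$, such that $\omega(\epsilon)\asymp\epsilon^\gamma$ as $\epsilon\to0$ and*

$$\mathcal R_N\asymp N^{-\gamma/2}.$$

*The estimator $\hat\theta$ attains this rate. Moreover, $1/\gamma\le(16q+32)^{4n+4q+22}$, whatever the dimension of $z$.*

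**Theorem 2.** *Let Assumptions 0–3 hold.*

*(i) If $q\le1$, then $\gamma=1$.*

*(ii) Suppose $\gamma<1$. Increase $L$ and replace $\Theta$ by a box containing it in its interior, both by amounts small enough to preserve the assumptions. Then the new exponent is at most $1/3$.*

*(iii) If the true link is fixed and does not coincide on $(-3/4,3/4)$ with a polynomial of degree at most $d$, then $E|\hat\theta-\theta|=O(N^{-1/2})$.*

Thus, apart from effects of the boundary of the parameter space, no minimax rate lies strictly between $N^{-1/2}$ and $N^{-1/6}$.

## 4. LOWER BOUNDS

We now build models in which estimating $\beta$ amounts to inverting a given map. Let $d\in\{2,3\}$, and let $\Phi$ be a polynomial map on $\mathbb R^n$ of degree at most $d$, with $\Phi(0)=0$.

Choose linear forms $\ell_1,\dots,\ell_K$, each a sum of at most $d$ coordinates of $\beta$ with repetitions allowed. Include the coordinates themselves, and take enough forms that

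$$\Phi(\beta)=\Lambda\nu(\beta),\qquad\nu(\beta)=\big(\ell_l(\beta)^j\big)_{l\le K,\ 1\le j\le d},$$

for some matrix $\Lambda$. This is possible by polarization.

Let $\varphi(x)=\exp\{-1/(x(1-x))\}$ on $(0,1)$, and zero elsewhere. Take $k=2$ and divide $[-1/2,1/2]$ into $K$ equal intervals $V_l$. Let $\varphi_l$ be $\varphi$ with its argument rescaled to $V_l$. Define

$$u(v)'\beta=\sum_l\ell_l(\beta)\varphi_l(v),\qquad h(w)=\Big(\tbinom dj s^{d-j}\varphi_l(v)^j\Big)_{l\le K,\ 1\le j\le d},\qquad z=Z'h,\tag{4.1}$$

where the columns of $Z$ are an orthogonal basis of $\ker\Lambda$ with lengths in $[1,2]$. Let $\Theta_\beta=[-1,1]^n$, and let $\Theta_\alpha$ bound each coordinate of $\alpha$ by $81K$ in absolute value.

Assumption 0 holds because $3e^{-4}<1/8$. Every element of $z$ vanishes for $|v|>1/2$, so $s$ is excluded from the span of $z$.

For injective $\Phi$, define $\gamma(\Phi)$ by

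$$\max\{|\beta-\beta^*|:\ \beta,\beta^*\in[-1,1]^n,\ |\Phi(\beta)-\Phi(\beta^*)|\le\epsilon\}\asymp\epsilon^{\gamma(\Phi)}.$$

This exponent exists for the same reason as in Theorem 1. Lemma 1 in the Appendix shows that the design (4.1) satisfies Assumption 3 and has $\gamma=\gamma(\Phi)$.

**Theorem 3.** *Let $q=2$ and $k=2$.*

*(i) For every $n\ge1$ there is a design satisfying Assumptions 0 and 3, with $n$ index coefficients and $2n$ linear coefficients, such that*

$$\mathcal R_N\asymp N^{-1/(2\cdot3^n)}.$$

*(ii) For every injective polynomial map $\Psi$ on a Euclidean space, of any degree, there is a design satisfying Assumptions 0 and 3 with $\gamma=\gamma(\Psi)$. In particular, $N^{-1/(2j)}$ is a minimax rate for every odd $j$.*

By Theorems 1 and 3, the largest value of $\log(1/\gamma)$ at $q=2$ is of exact order $n$. By Theorem 2 it is zero at $q=1$.

The bump functions serve to keep $k$ and $\dim z$ small. One may instead take $v\in[-1,1]^n$ and $u=v/(9n)$. Let $\nu$ list the monomials in $\beta$ of degrees $1$ to $d$, define $h$ by $(s+u'\beta)^d=s^d+h'\nu(\beta)$, and take $\Theta_\alpha$ large enough. Lemma 1 holds with the same proof, and all regressors are now polynomials of degree at most three. The smallest case of (i) is then

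$$E\{y|w\}=\alpha_1s^2v+\alpha_2sv^2+F(s+\beta v/9),$$

which is identified everywhere and has minimax rate $N^{-1/6}$.

We turn to computation. A *polynomial time estimator* is a single randomized algorithm with the following bounds, for some constant $C$. It receives the design and at most $n^C$ observations, rounded to at most $n^C$ binary digits, and it stops within $n^C$ steps.

**Theorem 4.** *Let $q=1$ and $k=2$, and fix $\rho$, $r$ and $L$. There is a family of designs satisfying Assumptions 0 and 3, with $\Theta_\beta=[-1,1]^n$ and $\dim z=O(n^2)$, that has the following properties.*

*(i) $\mathcal R_N\le n^CN^{-1/2}$ for all $N$, with one constant $C$ for the whole family.*

*(ii) Unless NP = RP, no polynomial time estimator satisfies $P(|\tilde\beta-\beta|_\infty<1)\ge2/3$ for all designs in the family and all $\theta\in\Theta$. This holds even if it is known that $F(t)=t^2/2$, that $w$ is uniform, and that the errors are standard normal.*

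The estimator $\tilde\beta=0$ always has $|\tilde\beta-\beta|_\infty\le1$. So in the worst case a polynomial time estimator cannot improve on ignoring the data.

## 5. CONCLUSION

Under our assumptions, the special regressor can be interacted with other variables in the linear part at no cost in rate, though at a cost in computation. Interactions with its square can destroy the rate. These are worst case statements, attained at polynomial links, and Theorem 2(iii) shows that a fixed probit or logit link does not produce the slow rates. We have not determined the best base in the exponential bound, or what happens without the range condition.

## APPENDIX

Below, $\Delta$ denotes the difference between an unstarred and a starred quantity, and $c$ is a generic positive constant.

**Proof of Proposition 1.** The regressor in Ai's pooled regression is the constant one, and his assumptions are immediate. His estimator is the mean of the kernel estimates of $\partial_vm(w_i)$ over $w_i\in W_1$. Hence $\tilde\alpha=\sum_ja_jy_j$, with weights depending only on $w_1,\dots,w_N$.

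His bandwidth $h_N$ satisfies $h_N\to0$ and $Nh_N^4/\log N\to\infty$. Kernel estimators and their first derivatives are therefore uniformly consistent on $W_1$ (Newey, 1994). For a smooth $g$ with $g(1/2)=1$ and $g(-1/2)=0$, this gives

$$\sum_ja_jg(v_j)\to_p\int_{W_1}g'(v)\,dw=1.$$

By the Cauchy–Schwarz inequality, $N\sum a_j^2\ge1/E\{g(v)^2\}+o_p(1)$. Since $E\{g(v)^2\}$ can be made arbitrarily small, $N\sum a_j^2\to_p\infty$. Given the regressors, $\tilde\alpha$ is normal with variance $\sum a_j^2$, and the claim follows. ∎

**Proof of (3.1).** Each $E\hat\Gamma$ has eigenvalues in $[1/L,L]$. Each entry of $\hat\Gamma$ is a mean of $N$ i.i.d. terms whose size and variance are at most $CJ^k\le CN^{1/2}$. By Bernstein's inequality, the eigenvalue test fails with probability at most $CJ^k\exp(-cN/J^k)\le C/N$.

Condition on regressors that pass the test. Each cube then holds at most $2LN/J^k$ observations. Least squares reproduces the Taylor polynomial of $m$, so the bias of $\hat m$ is uniformly at most $C\|m\|_{C^r}J^{-r}\le C\|m\|_{C^r}N^{-1/2}$.

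The fitted coefficients are independent across cubes, with variances at most $CJ^k/N$. Each Fourier coefficient of $\hat m$ therefore has variance at most $J^k\cdot CJ^{-2k}\cdot J^k/N=C/N$. The weights in $\|\cdot\|_-$ are summable, and (3.1) follows. ∎

**Proof of (3.2).** Put

$$b=u'\beta,\qquad b^*=u'\beta^*,\qquad D=m_{\theta,F}-m_{\theta^*,G},\qquad D_0=m_{\theta,TF}-m_{\theta^*,TG}.$$

Let $\epsilon=\|D\|_-$, $I=(-3/4,3/4)$ and $\bar k=k+d+1$. By Parseval's identity, every smooth $\psi$ with compact support in the interior of $W$ satisfies

$$\Big|\int D\psi\Big|\le C\epsilon\|\psi\|_{C^k}.\tag{A.1}$$

*Step 1.* We show that, for $g\in C_c^\infty(I)$,

$$|\Delta\beta|\,\Big|\int F^{(d+1)}g\Big|\le C\epsilon\|g\|_{C^{\bar k}}.\tag{A.2}$$

Since $\partial_s^dz=0$,

$$(\nabla_v-\nabla b^*\,\partial_s)\,\partial_s^dD=F^{(d+1)}(s+b)\,\nabla(b-b^*).$$

By Assumption 0(ii), there is a fixed smooth $\phi_0\ge0$, compactly supported in the interior of $V$, such that $\int\phi_0|\nabla(b-b^*)|^2\ge c|\Delta\beta|^2$. For $\Delta\beta\ne0$, integrate the last display against the vector field

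$$g(s+b)\,\phi_0(v)\,\nabla(b-b^*)/|\Delta\beta|.$$

This field vanishes for $|s|\ge7/8$. Integration by parts and (A.1) bound the left side by $C\epsilon\|g\|_{C^{\bar k}}$. The right side equals $\int F^{(d+1)}g$ times a factor that is at least $c|\Delta\beta|$. This proves (A.2).

*Step 2.* Let $R=F-TF$, so that $\int R\rho^{(j)}=0$ for $j\le d$. The matrix $(\int t^i\rho^{(j)})_{0\le i,j\le d}$ is triangular and nonsingular. We can therefore remove the moments of $g$ of order at most $d$ and write

$$g=\sum_{j\le d}c_j\rho^{(j)}+g_1^{(d+1)},\qquad g_1\in C_c^\infty(I),\qquad\|g_1\|_{C^{\bar k}}\le C\|g\|_{C^{\bar k}}.$$

Then $\int Rg=\pm\int F^{(d+1)}g_1$, and (A.2) gives

$$|\Delta\beta|\,\Big|\int Rg\Big|\le C\epsilon\|g\|_{C^{\bar k}}.\tag{A.3}$$

*Step 3.* Let $\bar D$ and $\bar D_0$ denote $D$ and $D_0$ in the coordinates $(t,v)$, where $t=s+b^*(v)$. Then

$$\bar D-\bar D_0=R(t+b-b^*)-(G-TG)(t).$$

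Fix $j\le d$ and a smooth $\phi$ compactly supported in the interior of $V$. Both $R$ and $G-TG$ are orthogonal to $\rho^{(j)}$. Hence

$$\iint(\bar D-\bar D_0)\rho^{(j)}(t)\phi(v)\,dt\,dv=\int Rg,\qquad g(t)=\int\phi\,\big[\rho^{(j)}(t-b+b^*)-\rho^{(j)}(t)\big]dv.$$

Because $|b-b^*|<1/4$, we have $g\in C_c^\infty(I)$. Also $\|g\|_{C^{\bar k}}\le C_\phi|\Delta\beta|$. Apply (A.3) to this $g$, and apply (A.1) to $\psi=\rho^{(j)}(s+b^*)\phi$. We obtain

$$\Big|\iint\bar D_0\,\rho^{(j)}\phi\Big|\le C_\phi\,\epsilon.\tag{A.4}$$

The function $\bar D_0$ is a polynomial of degree at most $d$ in $t$. Its coefficients lie in a fixed finite dimensional space: the span of the products of at most $d$ elements of $u$, each multiplied by one or by an element of some $z_i$.

If all the functionals in (A.4) vanish on such a function, then for each $v$ its average derivatives $\mu_0,\dots,\mu_d$ in $t$ vanish, so the function is zero. Finitely many of these functionals therefore define a norm on the space. Equivalence of norms gives $\|D_0\|\le C\epsilon$. ∎

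**Proof of Theorem 1.** Use $\mu(F)=(\mu_0(F),\dots,\mu_d(F))$ as coordinates on $\mathcal P$, which then becomes a union of two boxes. The quantity $\|m_{\theta,F}-m_{\theta^*,G}\|^2$ is a polynomial in the parameters, so $\omega$ is semialgebraic. A positive semialgebraic function is asymptotic at $0$ to a multiple of a rational power (Bochnak et al., 1998). Compactness and Assumption 3 give $\omega(0+)=0$, so $\gamma>0$. Lipschitz continuity in $\theta$ gives $\omega(\epsilon)\ge c\epsilon$ for small $\epsilon$, so $\gamma\le1$. The set $\mathcal P$ does not depend on $r$.

Since $\Theta$ is bounded, $\omega(\epsilon)\le C\epsilon^\gamma$ for all $\epsilon$. The upper bound follows from (3.3), (3.1) and Jensen's inequality.

For the lower bound, take two parameter values attaining $\omega(N^{-1/2})$, with uniform $w$ and standard normal errors. The two samples have Kullback–Leibler divergence at most $1/2$, hence total variation distance at most $1/2$. The two risks of any estimator then sum to at least $\omega(N^{-1/2})/2$.

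It remains to bound $\gamma$. Fix $\beta\in\Theta_\beta$ and consider the linear map $(\dot\alpha,\dot F)\mapsto z'\dot\alpha+\dot F(s+u'\beta)$, where $\deg\dot F\le d$. A small multiple of a kernel element can be added to $(\alpha,F)$ without changing $m$. Assumption 3 forces $\dot\alpha=0$, and then $\dot F=0$. So the map is injective, uniformly in $\beta$ by compactness. It follows that, on $\Theta\times\mathcal P$,

$$|\Delta\alpha|\le C(\|\Delta m\|+|\Delta\beta|).\tag{A.5}$$

We now use Theorem 1 of Basu and Mohammad-Nezhad (2024), in the following form. Let $f$ and $g$ be polynomials of degree at most $d_1$, where $d_1\ge2$. Let $A\subset\mathbb R^{n_1}$ be a compact semialgebraic set described by polynomials of degree at most $d_1$. If $f=0$ implies $g=0$ on $A$, then $|g|^M\le C|f|$ on $A$ for some $M\le(8d_1)^{2(n_1+7)}$.

Take $A=(\Theta_\beta\times\mathcal P)^2$ and $g=|\Delta\beta|^2$. Let $f$ be the squared distance from $F(s+u'\beta)-G(s+u'\beta^*)$ to the span of $z$. Then $n_1=2(n+q+2)$ and $d_1=2(q+2)$, and Assumption 3 supplies the condition on zeros. Hence $|\Delta\beta|^M\le C\|\Delta m\|$. With (A.5), this gives $\gamma\ge1/M$. ∎

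**Proof of Theorem 2.** For polynomial $F$, write $\xi=(\theta,\mu(F))$ and $m_\xi=m_{\theta,F}$. The smooth map $\xi\mapsto m_\xi$ is injective on the compact set $\Theta\times\mathcal P$. If its derivative is injective at every point of that set, its inverse is Lipschitz and $\gamma=1$.

Otherwise, the derivative at some $\xi\in\Theta\times\mathcal P$ vanishes in a direction $\zeta\ne0$. The $\theta$ component of $\zeta$ is nonzero, since a change in the link alone changes $m$. The $\mu_d$ component is zero, since the coefficient of $s^d$ in $m_\xi$ is $\mu_d/d!$. Taylor's formula gives

$$\|m_{\xi+\tau\zeta}-m_{\xi-\tau\zeta}\|=O(\tau^3).\tag{A.6}$$

In the enlarged model both points are allowed for small $\tau>0$. Thus $\omega(C\tau^3)\ge c\tau$ there, which proves (ii).

If $q\le1$, then $m_{\xi+\tau\zeta}$ has degree at most two in $\tau$, because $\mu_d$ is held fixed. The left side of (A.6) is then exactly zero. This contradicts Assumption 3 and proves (i).

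For (iii), choose $g\in C_c^\infty(I)$ with $\int F^{(d+1)}g\ne0$. Apply (A.2), (3.2) and (A.5) with $(\theta^*,G)=(\hat\theta,\hat F)$. They give $|\hat\theta-\theta|\le C_F\|m_{\hat\theta,\hat F}-m\|_-$, and (3.1) completes the proof. ∎

The midpoint argument in (i) is the one used for the quadratic case of the Jacobian problem; see Bass et al. (1982).

**Lemma 1.** *Let $\Phi$ be injective. Then the design (4.1) satisfies Assumption 3, and $\gamma=\gamma(\Phi)$. On $\Theta\times\mathcal P$,*

$$|\Delta\Phi|\le C\|\Delta m\|,\qquad|\Delta\alpha|\le C(\|\Delta m\|+|\Delta\beta|).\tag{A.7}$$

*For every $\beta\in\Theta_\beta$ there is $\alpha\in\Theta_\alpha$ such that the link $F_0(t)=t^d/d!\in\mathcal P$ gives*

$$m_{(\alpha,\beta),F_0}=\big[s^d+h'\Lambda^+\Phi(\beta)\big]/d!,\tag{A.8}$$

*where $\Lambda^+$ is the Moore–Penrose inverse.*

**Proof.** Products of different bumps vanish, so $(s+u'\beta)^d=s^d+h'\nu(\beta)$. Let $F$ have degree $d$ and leading coefficient $\kappa$. On $[-1,1]\times V_l$, the function $m_{\theta,F}$ is a polynomial of degree $d$ in $(s,\varphi_l)$. Its coefficients are determined by $m$, because $(s,\varphi_l)$ fills a rectangle.

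The terms of degree $d$ give $\kappa$ and the vector $a=Z\alpha+\kappa\nu(\beta)$. Equivalence of norms on the rescaled intervals yields

$$|\Delta\kappa|+|\Delta a|\le C\sqrt K\,\|\Delta m\|.$$

Now $\Lambda a=\kappa\Phi(\beta)$. So $m$ determines $\beta$, and then $\alpha$, which is Assumption 3. Since $|\kappa|\ge1/(6L)$ on $\mathcal P$, we also obtain (A.7).

For (A.8), choose $\alpha$ with $Z\alpha=(\Lambda^+\Lambda\nu(\beta)-\nu(\beta))/d!$. The right side lies in $\ker\Lambda$, and $|\alpha|\le|\nu(\beta)|\le81K$.

Finally, (A.7) gives $\gamma\ge\gamma(\Phi)$, and (A.8) gives $\gamma\le\gamma(\Phi)$. ∎

**Proof of Theorem 3.** (i) We use a standard example for Łojasiewicz exponents (see Basu and Mohammad-Nezhad, 2024, Example 1). Let

$$\Phi_i(\beta)=\beta_i^3-\beta_{i-1},\qquad i=1,\dots,n,\qquad\beta_0=0.$$

The forms $\ell_l=\beta_l$ suffice. Then $\Lambda$ is $n\times3n$ of rank $n$, so $\dim z=2n$.

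If $|\Delta\Phi|\le\epsilon\le1$, then

$$|\Delta\beta_i|^3\le4|\beta_i^3-\beta_i^{*3}|\le4(\epsilon+|\Delta\beta_{i-1}|).$$

By induction, $\Phi$ is injective and $|\Delta\beta|\le C\epsilon^{3^{-n}}$. The point with $\beta_i=\tau^{3^{n-i}}$, for $0<\tau<1$, has $|\beta|\ge\tau$ and $|\Phi(\beta)-\Phi(0)|=\tau^{3^n}$. So $\gamma(\Phi)=3^{-n}$, and Lemma 1 and Theorem 1 apply.

(ii) We reduce the degree to three by adding variables, in the spirit of Bass et al. (1982), while preserving the exponent. We may assume $\Psi(0)=0$. Let $\lambda(t)$ list the monomials in $t$ of degrees $1$ to $\deg\Psi$, and write $\Psi=S\lambda$ with $S$ a matrix.

Give $\beta$ one coordinate for each monomial, and identify $t$ with the coordinates of degree one. For each other monomial $\pi$, fix a factorization $\pi=t_i\pi'$ and put $\delta_\pi=\beta_\pi-t_i\beta_{\pi'}$. By induction on the degree, $\beta=\lambda(t)+Q(t)\delta$ for a polynomial matrix $Q$. Define the cubic map

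$$\Phi(\beta)=(S\beta,\ \delta,\ \delta\otimes t).$$

On any bounded set, $|\Delta\Phi|\le\epsilon$ implies $|\Delta\delta|\le\epsilon$ and $|\delta||\Delta t|\le C\epsilon$. Since $S\beta=\Psi(t)+SQ(t)\delta$, it follows that

$$|\Delta\Psi|\le C\epsilon,\qquad|\Delta\beta|\le C(|\Delta t|+\epsilon).$$

Hence $\Phi$ is injective and $\gamma(\Phi)\ge\gamma(\Psi)$. Conversely, if $|t|_\infty\le1$, then $|\lambda(t)|_\infty\le1$ and $\Phi(\lambda(t))=(\Psi(t),0,0)$. So $\gamma(\Phi)\le\gamma(\Psi)$. The last claim of the theorem is the case $\Psi(t)=t^j$. ∎

For Theorem 4, let $H$ be an integer matrix with $n_0\ge2$ columns, at most $n_0$ rows, and absolute row sums at most five. Call $H$ *admissible* if $Ht=\mathbf 1$ has at most one solution in $\{-1,1\}^{n_0}$.

Let $\beta=(t,\sigma)$, with one coordinate $\sigma_{ij}=\sigma_{ji}$ for each pair $i\ne j$. Let $\Phi_H$ be the quadratic map with components

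$$\text{(a) }t_i^2,\qquad\text{(b) }\sigma_{ij}-t_it_j,\qquad\text{(c) }\sigma_{ij}t_j-t_i,\qquad\text{(d) }Ht,\qquad\text{(e) }t_i(Ht-\mathbf 1),$$

for all $i$ and all $j\ne i$. Multiplying constraints by variables in this way is the lifting device of Sherali and Adams (1990).

**Lemma 2.** *For each $B\ge1$ there is $c_B>0$ such that $|\Delta\Phi_H|_\infty\ge c_B|\Delta\beta|_\infty$ on $[-B,B]^n$, for every admissible $H$ of every size.*

**Proof.** The increment of a quadratic map equals its derivative at the midpoint applied to the increment of the argument. It therefore suffices to bound below the sup norm $\eta$ of the derivative at $(t,\sigma)\in[-B,B]^n$ in a direction $(\dot t,\dot\sigma)$.

By (b), $|\dot\sigma|_\infty\le\eta+2B|\dot t|_\infty$, so we need only show $\eta\ge c|\dot t|_\infty$. Normalize so that $\dot t_i=1=|\dot t|_\infty$ for some $i$. All constants below depend only on $B$.

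From (a), $t_j\dot t_j=O(\eta)$ for every $j$. In particular, $t_i=O(\eta)$. For $j\ne i$, component (b) gives $\dot\sigma_{ij}=t_j+O(\eta)$. The two components of type (c) give

$$\dot\sigma_{ij}t_i+\sigma_{ij}-\dot t_j=O(\eta),\qquad\dot\sigma_{ij}t_j+\sigma_{ij}\dot t_j-1=O(\eta).$$

The first yields $\sigma_{ij}=\dot t_j+O(\eta)$. The second then yields $t_j^2+\dot t_j^2=1+O(\eta)$, which also holds for $j=i$. Hence $(t_j\pm\dot t_j)^2=1+O(\eta)$ for all $j$. So there are sign vectors $t^\pm$ with $|t\pm\dot t-t^\pm|_\infty=O(\eta)$.

From (d), $H\dot t=O(\eta)$. From (e), $Ht-\mathbf 1=O(\eta)$. Thus $|Ht^\pm-\mathbf 1|_\infty=O(\eta)$.

If $\eta$ is below a constant depending only on $B$, integrality forces $Ht^+=Ht^-=\mathbf 1$, while $t_i^+=1$ and $t_i^-=-1$. This contradicts admissibility. ∎

**Proof of Theorem 4.** The family consists of the designs (4.1) with $d=2$ and $\Phi=\Phi_H$, for admissible $H$. Use the forms $\beta_i$ and $\beta_i+\beta_j$ with $i<j$. Then $K\le n^2$, and $\Lambda$ has polynomial size and bounded half-integer entries. A rational $Z$ is computed from $H$ in polynomial time by elimination and orthogonalization. By Lemmas 1 and 2, Assumptions 0 and 3 hold.

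(i) We check that the constants in (3.1), (3.2) and (A.7) are at most $n^C$. The diameter of $\Theta$, the norm of $\Lambda$, and the derivatives of any fixed order of $u$ and $z$ obey such a bound. This covers (3.1) and (A.7).

In Step 1 of the proof of (3.2), take a fixed $\phi_0$ equal to one on $[-1/2,1/2]$. The constant $c$ there is then absolute, because the coordinates of $\beta$ are among the forms $\ell_l$. Step 2 does not involve the design.

In Step 3, the restriction of $\bar D_0$ to $v\in V_l$ is a polynomial of degree at most two in $(t,\varphi_l)$. After $V_l$ is rescaled to $[0,1]$, it lies in one fixed six dimensional space. Use (A.4) with rescaled copies of a fixed finite set of functions $\phi$. This bounds the six coefficients by $n^C\epsilon$. Outside the intervals, $\bar D_0$ is the same polynomial evaluated at $\varphi_l=0$. So (3.2) holds with constant $n^C$.

Lemma 2 and (A.7) give $\omega(\epsilon)\le n^C\epsilon$. Now (3.3) and (3.1) prove (i).

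(ii) Valiant and Vazirani (1986) give a randomized polynomial time transformation of Boolean formulas with two properties. It preserves unsatisfiability. It turns a satisfiable formula into one with exactly one satisfying assignment, with at least inverse polynomial probability.

Write the transformed formula with NAND gates, and code truth by $+1$. For a gate with inputs $t_1,t_2$ and output $t_3$, add a new variable $t_4$ and the equation

$$t_1+t_2+2t_3-t_4=1.$$

For each pair of input signs this equation has exactly one sign solution, in which $t_3$ is the correct output. Also require the final output to equal one. The sign solutions of the resulting system $Ht=\mathbf 1$ correspond one to one to the satisfying assignments.

Suppose there is exactly one solution $t^0$. Then $H$ is admissible. At $\beta^0=(t^0,(t_i^0t_j^0))$ we have

$$\Phi_H(\beta^0)=(\mathbf 1,0,0,\mathbf 1,0).$$

This vector is known without knowing $t^0$. By (A.8), we can therefore compute from $H$ alone a regression function in the model whose index coefficient is $\beta^0$.

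That function has polynomially bounded gradient and can be evaluated to polynomially many digits in polynomial time. So a rounded sample of polynomial size, with uniform $w$ and standard normal errors, can be simulated in polynomial time to within total variation $1/6$. An estimator with the stated accuracy then returns the signs of $t^0$ with probability at least $1/2$.

Run this procedure, with its time limit, whatever the number of solutions. Accept only if the returned signs solve $Ht=\mathbf 1$. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with at least inverse polynomial probability. Repetition places satisfiability in RP, so NP = RP. ∎
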